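# On Simultaneous Maximization of Non-Monotone Submodular and Concave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding one solution that is good for several non-negative submodular functions, none of which need be monotone. The functions are given by value oracles, and some feasible solution is promised to meet a target for each of them. For any constant number of objectives and no constraints, we give a randomized polynomial-time algorithm that meets every target within a factor $1/2-\epsilon$. This ratio is optimal even for one objective. Under a matroid constraint we obtain $4/9-\epsilon$. We also show that under such a constraint, with three objectives, any ratio above $2\sqrt3-3\approx0.464$ requires exponentially many queries. We do not close this gap.

For the multilinear relaxation we allow any number of objectives, including non-negative concave ones. Here the polytope is down-closed and contains the unit vectors, and we assume efficient projection onto the convex constraints. For every $\alpha\le4/9$ we meet the submodular targets within $\alpha-\epsilon$ and the concave targets within $1-\alpha-\epsilon$. This trade-off is optimal.

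## 1 Introduction

The multilinear relaxation is a standard tool for maximizing submodular functions, in part because it accommodates several requirements at once. Let $N$ be a ground set of $n$ elements. A function $f:2^N\to\mathbb R_+$ is *submodular* if the marginal value $f(j\mid S)=f(S+j)-f(S)$ of an element $j\notin S$ never increases as $S$ grows. It is *monotone* if all marginal values are non-negative. All submodular functions in this paper are non-negative and given by value oracles. The *multilinear extension* of $f$ is $F(\mathbf x)=\mathbb E[f(R(\mathbf x))]$, where $R(\mathbf x)$ contains each $j$ independently with probability $x_j$.

In the *multiobjective* problem we are given $f_1,\dots,f_m$ and a target for each, which we scale to 1. We are promised a feasible set $O$ with $f_i(O)\ge1$ for all $i$. An algorithm has ratio $\alpha$ if it finds a feasible set $S$ with $f_i(S)\ge\alpha$ for all $i$. The fractional problem is defined in the same way for the extensions $F_i$ and a polytope $P$.

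Monotone objectives are well understood. Chekuri, Vondrák and Zenklusen [6] obtain $1-1/e-\epsilon$ for a constant number of them under a matroid constraint. Chekuri, Jayram and Vondrák [5] give a multiplicative weights framework for the fractional problem. It handles a single non-monotone objective with ratio $1/e$ and, separately, any mixture of monotone submodular and concave objectives. We ask what is possible when the mixture contains non-monotone objectives.

There are two difficulties. The first is fractional. One can run measured continuous greedy [8] along a direction that suits every objective, and this gives $1/e$. Stronger algorithms such as double greedy [4] tailor their decisions to one function. Applied to weighted sums of the objectives, they yield a distribution over points that is good on average. Since $F_i$ is not concave, the mean of this distribution need not be good.

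The second difficulty is rounding. The tail bound for swap rounding in [6] assumes monotonicity. So does the usual step of guessing the most valuable elements of $O$: without monotonicity, the elements guessed for one objective can destroy the value of another.

### 1.1 Our Results

Our algorithms are randomized and succeed with probability at least $2/3$. Throughout, $\epsilon\in(0,\frac14)$, and the input specifies which objectives are to be treated as monotone. Our first result settles the unconstrained problem.

**Theorem 1.** *Fix $m$, $\epsilon$ and $p\in[\frac12,1]$. Let $f_1,\dots,f_m$ be submodular, and suppose some $O\subseteq N$ has $f_i(O)\ge1$ for all $i$. There is a polynomial-time algorithm that finds $S\subseteq N$ such that:*

- *$f_i(S)\ge2p(1-p)-\epsilon$ for every $i$,*
- *$f_i(S)\ge2p-p^2-\epsilon$ for every monotone $f_i$.*

*In particular, $p=\frac12$ gives $f_i(S)\ge\frac12-\epsilon$ for all $i$.*

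**Theorem 2.** *Fix $m$ and $\epsilon$. Let $f_1,\dots,f_m$ be submodular, and let a matroid on $N$ be given by an independence oracle. Suppose some independent set $O$ has $f_i(O)\ge1$ for all $i$. There is a polynomial-time algorithm that finds an independent set $S$ with $f_i(S)\ge\frac49-\epsilon$ for all $i$. Alternatively, it can guarantee $1/e-\epsilon$ for all objectives and $1-1/e-\epsilon$ for the monotone ones.*

The running times are $n^{O(m^5/\epsilon^5)}$. Some bound on $m$ is needed: deciding whether many submodular functions can all be positive contains hypergraph 2-coloring. The fractional problem needs no such bound.

**Theorem 3.** *Let $P\subseteq[0,1]^N$ be a down-closed polytope containing the unit vectors. Let $F_1,\dots,F_m$ be multilinear extensions of submodular functions, and let $g_1,\dots,g_s:[0,1]^N\to\mathbb R_+$ be concave. Assume that we can project in polynomial time onto*
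$$K=\{\mathbf x\in P:\ g_k(\mathbf x)\ge1\ \ \forall k\},$$
*and that some $\mathbf o\in K$ has $F_i(\mathbf o)\ge1$ for all $i$. For every $\alpha\in(0,\frac49]$ there is an algorithm, polynomial in the input size and $1/\epsilon$, that finds $\mathbf y\in P$ such that:*

- *$F_i(\mathbf y)\ge\alpha-\epsilon$ for all $i$, and $g_k(\mathbf y)\ge1-\alpha-\epsilon$ for all $k$,*
- *if $\alpha\le1/e$, also $F_i(\mathbf y)\ge1-1/e-\epsilon$ for every monotone $F_i$.*

Call a list of ratios *achievable* if, for every $\epsilon>0$, some algorithm making $2^{o(n)}$ value queries attains all of them up to $\epsilon$.

**Theorem 4.** *The following bounds hold even if the promised solution is integral and the output may be fractional.*

1. *With no constraints, let ratios $\alpha$ for a submodular objective and $2p-p^2$ for a monotone one be achievable, where $p\in[\frac12,1]$. Then $\alpha\le2p(1-p)$.*
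2. *Under one constraint $\sum_{j\in U}x_j\le r$, let ratios $\alpha$ for a submodular objective and $\gamma$ for a non-negative linear one be achievable. Then $\alpha+\gamma\le1$.*
3. *Under one such constraint, let the ratio $\alpha$ be achievable for three submodular objectives. Then $\alpha\le2\sqrt3-3$.*

Thus the whole curve in Theorem 1 is optimal, and so is the line $(\alpha,1-\alpha)$ in Theorem 3. A non-negative linear function is also monotone submodular. Hence under packing constraints, an algorithm that keeps the ratio $1-1/e$ for monotone objectives cannot exceed $1/e$ for the others.

We do not determine the best common ratio under matroid or packing constraints. Our results place it between $4/9$ and $2\sqrt3-3$.

**Applications:** A search over the common target turns Theorem 1 into an optimal approximation for $\max_S\min_i f_i(S)$ when $m$ is constant. Bhangale, Kopparty and Sachdeva [3] obtained a simultaneous ratio of $1/2-\epsilon$ for Boolean constraint satisfaction problems of arity two, including directed cuts. Theorem 1 extends the case of directed cuts to all submodular functions. With linear $g_k$, Theorem 3 gives an optimal bicriteria bound for the multilinear relaxation under mixed packing and covering constraints, whenever the covering constraints must be met to a factor of at least $5/9$.

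**Other Related Work:** Our fractional algorithms rest on inequalities that compare $F$ at a transformed point with the optimum, up to a linear error. Such inequalities are used in online optimization; see Pedramfar and Aggarwal [12]. For a single objective over a down-closed set, the ratio $4/9$ is due to Aggarwal and Lu [2], and we claim no novelty for that constant. Aggarwal and Du [1] improved it to $2\sqrt3-3$ and showed that comparisons of their form can do no better. Theorem 4 shows that with three objectives this number bounds every algorithm. The optimal single-objective threshold is studied in [18].

The inequality in Section 2.2 is the hybrid argument of Buchbinder, Feldman, Naor and Schwartz [4], with the decisions fixed in advance. The map used for Theorem 1 at $p=\frac12$ is Trevisan's rounding for directed cuts [14]. The single-objective bound of $1/2$ is from [7].

Our rounding modifies swap rounding [6]. Concentration for non-monotone functions was known for independent rounding [16]. The repair step in Section 3.2 is similar in spirit to a perturbation step in [3]. For many monotone objectives see [15], for monotone objectives with covering constraints see [11], and for the sum of a submodular and a concave function see [10].

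## 2 Multiple objectives - a separation point of view

We maintain a guess $\mathbf x$ for the promised solution $\mathbf o$, and propose a point $\varphi(\mathbf x)$ that depends on $\mathbf x$ alone. An objective that is not satisfied at $\varphi(\mathbf x)$ supplies a hyperplane separating $\mathbf x$ from $\mathbf o$. We never average the proposed points, so the lack of concavity does no harm.

We write $\partial_jF$ for a partial derivative and $\circ$ for the coordinate-wise product. We use the following standard properties. The extension $F$ is affine in each coordinate, and $\partial_jF$ is non-increasing in every coordinate. Moreover, $F$ is concave along non-negative directions and convex along $\mathbf e_j-\mathbf e_k$. We also need three sampling bounds of the kind used in [7].

**Lemma 5.** *Let $f$ be submodular and $T\subseteq N$.*

*(a) If a random set $S$, with arbitrary correlations, has $\Pr[j\in S\triangle T]\le\eta$ for all $j$, then $\mathbb E[f(S)]\ge(1-2\eta)f(T)$.*

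*(b) If $y_j\ge a$ on $T$ and $y_j\le1-b$ outside $T$, where $a,b\in[0,1]$, then $F(\mathbf y)\ge ab\,f(T)$.*

*(c) If $\mathbf u\le\mathbf z\le\mathbf v$ are points of the cube, then $F(\mathbf z)\le4F(\frac{\mathbf u+\mathbf v}2)$.*

*Proof.* By Lovász's theorem [9], every random set $S$ satisfies
$$\mathbb E[f(S)]\ge\int_0^1 f(\{j:\Pr[j\in S]>\theta\})\,d\theta .$$
In (a), the set in the integrand is $T$ for $\eta<\theta<1-\eta$. For (b), let $R=R(\mathbf y)$. Condition on $R\cap T$ and apply the inequality to $R\setminus T$. This gives $F(\mathbf y)\ge b\,\mathbb E[f(R\cap T)]$, and a second application gives $\mathbb E[f(R\cap T)]\ge af(T)$.

For (c), apply (b) with $a=b=\frac12$ to the submodular function $T\mapsto F(\mathbf u+(\mathbf v-\mathbf u)\circ\mathbf 1_T)$. This bounds $F$ at the corners of the box $[\mathbf u,\mathbf v]$, and hence on the whole box. □

### 2.1 A template for multiple objectives

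**Definition 6.** A map $\varphi:[0,1]^N\to[0,1]^N$ *linearizes $F$ with ratio $\alpha\in[0,1]$* if for every $\mathbf x$ there is a vector $\mathbf d(\mathbf x)$ such that
$$F(\varphi(\mathbf x))\ge\alpha F(\mathbf o)-\mathbf d(\mathbf x)\cdot(\mathbf o-\mathbf x)\qquad\text{for all }\mathbf o\in[0,1]^N. \tag{1}$$
We require $\varphi$ to be computable in polynomial time. When $f\le M$, we also require an unbiased estimator of $\mathbf d(\mathbf x)$, computable in polynomial time, with entries in $[-M,M]$.

Suppose that the same map linearizes each $F_i$, with ratio $\alpha_i$ and vector $\mathbf d_i$. Put
$$M=\frac{4n(n+1)}{\epsilon^2},\qquad M_i=f_i(\emptyset)+\sum_{j}f_i(\{j\}).$$
In the algorithm below, $\tilde F_i$ is a sample average with error at most $\epsilon/2$. Likewise, $\tilde{\mathbf d}_i$ has error at most $\epsilon/(2n)$ in each coordinate.

**Algorithm 1** Template for multiple objectives

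1. Discard every objective with $M_i>M$, and pick any $\mathbf x\in K$.
2. **While** some remaining $i$ has $\tilde F_i(\varphi(\mathbf x))<\alpha_i-2\epsilon$, replace $\mathbf x$ by the Euclidean projection of $\mathbf x+\frac{\epsilon}{nM^2}\tilde{\mathbf d}_i(\mathbf x)$ onto $K$.
3. **Return** $\mathbf y=(1-\epsilon)\varphi(\mathbf x)+\frac{\epsilon}{2n}\mathbf 1$.

**Theorem 7.** *Let $K\subseteq[0,1]^N$ be closed and convex, and let some $\mathbf o\in K$ have $F_i(\mathbf o)\ge1$ for all $i$. With high probability, Algorithm 1 stops after at most $n^2M^2/\epsilon^2$ updates and returns $\mathbf y$ with $F_i(\mathbf y)\ge\alpha_i-5\epsilon$ for all $i$.*

*Proof.* By subadditivity, the remaining objectives satisfy $f_i\le M_i\le M$. So polynomially many samples make all estimates accurate with high probability.

When objective $i$ causes an update, (1) gives $\mathbf d_i\cdot(\mathbf o-\mathbf x)>\frac32\epsilon$. Hence $\tilde{\mathbf d}_i\cdot(\mathbf o-\mathbf x)>\epsilon$. Projection does not increase the distance to $\mathbf o$. With $\eta=\epsilon/(nM^2)$, the quantity $\|\mathbf x-\mathbf o\|^2$ therefore drops by at least
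$$2\eta\epsilon-\eta^2nM^2=\frac{\epsilon^2}{nM^2}.$$
It starts at no more than $n$, which bounds the number of updates.

We can obtain $R(\mathbf y)$ from $R(\varphi(\mathbf x))$ by resampling each element with probability $\epsilon$. By Lemma 5(a), each remaining objective has
$$F_i(\mathbf y)\ge(1-2\epsilon)(\alpha_i-\tfrac52\epsilon)\ge\alpha_i-5\epsilon .$$
A discarded objective has value at least $M/(n+1)$ on some set. All coordinates of $\mathbf y$ lie in $[\frac\epsilon{2n},1-\frac\epsilon2]$, so Lemma 5(b) gives $F_i(\mathbf y)\ge1$. □

**Remark.** This is the usual perceptron argument. The number of updates does not depend on $m$, and projections of inverse-polynomial accuracy suffice.

### 2.2 Linearization without constraints

Order the elements as $1,\dots,n$. For $\mathbf y\in[0,1]^N$ define
$$\mathbf u^j=(y_1,\dots,y_j,0,\dots,0),\qquad \mathbf v^j=(y_1,\dots,y_j,1,\dots,1).$$
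Let $a_j=\partial_jF(\mathbf u^{j-1})$ and $b_j=-\partial_jF(\mathbf v^{j-1})$. Then $a_j+b_j\ge0$, and
$$F(\mathbf u^j)-F(\mathbf u^{j-1})=y_ja_j,\qquad F(\mathbf v^j)-F(\mathbf v^{j-1})=(1-y_j)b_j. \tag{2}$$

**Lemma 8.** *Let $h_j=(1-y_j)a_j-y_jb_j$. For all $\mathbf x,\mathbf o\in[0,1]^N$,*
$$F(\mathbf o)\le F(\mathbf y)+\sum_jL_j+\mathbf h\cdot(\mathbf o-\mathbf x),\qquad\text{where } L_j=x_j(1-y_j)a_j+(1-x_j)y_jb_j .$$

*Proof.* Let $\mathbf o^j=(y_1,\dots,y_j,o_{j+1},\dots,o_n)$. Since $\mathbf u^{j-1}\le\mathbf o^{j-1}\le\mathbf v^{j-1}$, we have $-b_j\le\partial_jF(\mathbf o^{j-1})\le a_j$. Therefore
$$\begin{aligned}F(\mathbf o^{j-1})-F(\mathbf o^j)&=\big(o_j(1-y_j)-(1-o_j)y_j\big)\,\partial_jF(\mathbf o^{j-1})\\&\le o_j(1-y_j)a_j+(1-o_j)y_jb_j\\&=L_j+h_j(o_j-x_j).\end{aligned}$$
Summing over $j$ proves the lemma. □

Each $h_j$ is a convex combination of two partial derivatives of $F$. So $\mathbf h$ has an estimator of the kind required in Definition 6.

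**Lemma 9.** *For $p\in[0,1]$, the map $\varphi(\mathbf x)_j=p^2+2p(1-p)x_j$ linearizes every $F$ with ratio $2p(1-p)$, and every monotone $F$ with ratio $2p-p^2$.*

*Proof.* Let $\alpha=2p(1-p)$ and $\mathbf y=\varphi(\mathbf x)$. Then $1-y_j=(1-p)^2+\alpha(1-x_j)$. Comparing the coefficients of $a_j$ and $b_j$ gives
$$(1-p)^2y_ja_j+p^2(1-y_j)b_j-\alpha L_j=\alpha^2\big(x_j-\tfrac12\big)^2(a_j+b_j)\ge0 .$$
By (2), it follows that
$$\alpha\sum_jL_j\le(1-p)^2\big(F(\mathbf y)-F(\mathbf 0)\big)+p^2\big(F(\mathbf y)-F(\mathbf 1)\big).$$
Since $\alpha+(1-p)^2+p^2=1$ and $F(\mathbf 0)\ge0$, Lemma 8 yields
$$F(\mathbf y)\ge\alpha F(\mathbf o)+p^2F(\mathbf 1)-\alpha\,\mathbf h\cdot(\mathbf o-\mathbf x).$$
Finally, $F(\mathbf 1)\ge0$ in general, and $F(\mathbf 1)\ge F(\mathbf o)$ if $F$ is monotone. □

With Theorem 7, this proves the fractional version of Theorem 1 for any number of objectives.

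### 2.3 Linearization for packing constraints and concave objectives

To preserve packing constraints we need $\varphi(\mathbf x)\le\mathbf x$. To preserve concave objectives we also need a lower bound on $\varphi(\mathbf x)$. For $\alpha\in(0,\frac49]$ we use
$$\boxed{\ \varphi(\mathbf x)_j=\min\{x_j,\ 1-\alpha(2-x_j)\}\ } \tag{3}$$

**Lemma 10.** *The map (3) satisfies $(1-\alpha)\mathbf x\le\varphi(\mathbf x)\le\mathbf x$, and it linearizes every $F$ with ratio $\alpha$.*

*Proof.* The lower bound follows from
$$1-\alpha(2-x_j)-(1-\alpha)x_j=(1-2\alpha)(1-x_j)\ge0 .$$

Let $\mathbf y=\varphi(\mathbf x)$, and order the elements so that $x_1\le\dots\le x_n$. We have $1-y_j=\max\{1-x_j,\alpha(2-x_j)\}$ and $(2-x_j)(1+x_j)\le\frac94$. Hence
$$\tau_j:=1-(1-y_j)(1+x_j)\ge0 .$$
Adding $\tau_j(a_j+b_j)$ to $L_j$ gives
$$L_j\le y_ja_j+(2y_j-x_j)b_j=y_ja_j+c_j(1-y_j)b_j,$$
where
$$c_j=\frac{2-x_j}{1-y_j}-2=\min\Big\{\frac{x_j}{1-x_j},\ \frac1\alpha-2\Big\}.$$
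The numbers $c_j$ are non-negative and non-decreasing in $j$. Set $c_0=0$. By (2) and summation by parts,
$$\sum_jc_j(1-y_j)b_j=c_nF(\mathbf y)-\sum_j(c_j-c_{j-1})F(\mathbf v^{j-1})\le\Big(\frac1\alpha-2\Big)F(\mathbf y).$$
Also $\sum_jy_ja_j\le F(\mathbf y)$. Lemma 8 now gives $F(\mathbf o)\le F(\mathbf y)/\alpha+\mathbf h\cdot(\mathbf o-\mathbf x)$. □

The next lemma restates the analysis of measured continuous greedy [8] in the form (1).

**Lemma 11.** *If $\alpha\le1/e$, the map (3) linearizes every monotone $F$ with ratio $1-1/e$.*

*Proof.* Let $z_j(t)=1-e^{-tx_j}$ and $\mathbf w(t)=(\mathbf 1-\mathbf z(t))\circ\nabla F(\mathbf z(t))$. Then $\frac d{dt}F(\mathbf z(t))=\mathbf x\cdot\mathbf w(t)$. Concavity along non-negative directions and monotonicity give
$$\mathbf o\cdot\mathbf w\ge F(\mathbf z+(\mathbf 1-\mathbf z)\circ\mathbf o)-F(\mathbf z)\ge F(\mathbf o)-F(\mathbf z).$$
Thus $\frac d{dt}\big(e^tF(\mathbf z)\big)\ge e^t\big(F(\mathbf o)-\mathbf w\cdot(\mathbf o-\mathbf x)\big)$. Integrating over $[0,1]$ proves (1) for the point $\mathbf z(1)$, with $\mathbf d=\int_0^1e^{t-1}\mathbf w(t)\,dt$. This vector can be estimated by sampling $t$.

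Both $1-x_j$ and $(2-x_j)/e$ are at most $e^{-x_j}$. Hence $\varphi(\mathbf x)\ge\mathbf z(1)$, and monotonicity completes the proof. □

*Proof of Theorem 3.* Run Algorithm 1 with the map (3). Both $\varphi(\mathbf x)$ and $\frac1{2n}\mathbf 1$ lie in $P$, so $\mathbf y\in P$. Theorem 7 and Lemmas 10 and 11 give the bounds on $F_i(\mathbf y)$.

By Lemma 10, $\varphi(\mathbf x)=(1-\alpha)\mathbf x+\alpha\mathbf x'$ for some $\mathbf 0\le\mathbf x'\le\mathbf x$. Since $g_k$ is concave and non-negative, and $\mathbf x\in K$,
$$g_k(\mathbf y)\ge(1-\epsilon)(1-\alpha)g_k(\mathbf x)\ge1-\alpha-\epsilon .$$
Replacing $\epsilon$ by $\epsilon/5$ proves the theorem. □

## 3 Rounding for multiple non-monotone objectives

We now show that for constant $m$, passing from a matroid polytope to independent sets costs only $O(\epsilon)$ in each ratio. We first assume that positive marginal values are small, with no assumption on negative ones. We then remove this assumption. The matroid facts we use can be found in [13].

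### 3.1 Balanced swap rounding

Let $\mathbf y$ be the average of $q$ independent sets, where $q\ge2$ is a power of two. One round groups the sets into pairs $(I,I')$ and merges each pair. An element of $I\triangle I'$ is *contested* in that pair. As the sets change we track
$$\mathbf u=\frac2q\sum_{(I,I')}\mathbf 1_{I\cap I'},\qquad \mathbf v=\frac2q\sum_{(I,I')}\mathbf 1_{I\cup I'},\qquad \mathbf z=\frac{\mathbf u+\mathbf v}2 .$$
Thus $\mathbf z$ is the current average. Let $\mathcal B$ be the box $[\mathbf u,\mathbf v]$ at the start of the round. Its center is $\mathbf y$, so Lemma 5(c) gives
$$0\le F_i\le4F_i(\mathbf y)\quad\text{on }\mathcal B. \tag{4}$$
This bound takes the place of monotonicity in the analysis.

To perform exchanges we pad the sets to bases. For a matroid of rank $r$, add $r$ free dummy elements and truncate to rank $r$. The objectives ignore the dummies. The algorithm has a parameter $\kappa>0$.

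**Algorithm 2** One round of balanced swap rounding

1. Pair up the sets, and let $\Lambda_i=\kappa\sqrt q\,F_i(\mathbf y)$.
2. **While** some pair has a contested element $j$ with $\partial_jF_i(\mathbf v)<-\Lambda_i$ for some $i$, delete $j$ from that pair.
3. Pad all sets to bases with dummies.
4. **While** some pair has $I\ne I'$:
   - Find $j\in I\setminus I'$ and $k\in I'\setminus I$ such that $I-j+k$ and $I'-k+j$ are bases.
   - Choose one of $j,k$ uniformly as the *winner*; the other is the *loser*.
   - Replace the loser by the winner in the set of this pair that contains the loser.
5. **Return** one set from each pair, without its dummies.

Let $\mathbf y'$ be the average of the returned sets. The *loss* of the round is $\ell=\max_i\big(1-F_i(\mathbf y')/F_i(\mathbf y)\big)_+$, where $t_+=\max\{t,0\}$.

**Lemma 12.** *Let $0<\lambda\le\kappa/2$. Suppose that $F_i(\mathbf y)>0$ and that $\partial_jF_i\le2\lambda F_i(\mathbf y)$ on the whole cube, for all $i,j$. Then*
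$$\mathbb E[\ell]\le\frac{4m\lambda}{\kappa\sqrt q}+\frac{4\sqrt{m\kappa}}{q^{1/4}} .$$

*Proof.* During the round $\mathbf u$ only increases and $\mathbf v$ only decreases.

*Deletions.* A deletion of $j$ lowers $v_j$ by $2/q$ and $z_j$ by $1/q$. Charge it to an objective that caused it. Fix $i$, start an auxiliary point at the upper corner of $\mathcal B$, and apply to it only the deletions charged to $i$. This point stays in $\mathcal B$ and dominates the current $\mathbf v$. So each of its steps raises $F_i$ by more than $2\Lambda_i/q$. By (4), at most $2\sqrt q/\kappa$ deletions are charged to $i$.

Each deletion lowers any $F_i(\mathbf z)$ by at most $2\lambda F_i(\mathbf y)/q$. All deletions together therefore lower it by at most $\frac{4m\lambda}{\kappa\sqrt q}F_i(\mathbf y)$.

*Swaps.* Fix $i$. A swap moves $\mathbf z$ by $\pm(\mathbf e_j-\mathbf e_k)/q$ with a fair sign. By convexity along this direction, the swaps change $F_i(\mathbf z)$ by at least
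$$Z_i=\frac1q\sum_{\text{swaps}}\pm\big(\partial_jF_i(\mathbf z)-\partial_kF_i(\mathbf z)\big).$$
Here and below, derivatives are evaluated just before the swap. The terms of $Z_i$ are martingale differences. Each derivative in the sum is at least $-\Lambda_i$, by Step 2 and submodularity. It is at most $2\lambda F_i(\mathbf y)\le\Lambda_i$ by hypothesis. Hence
$$\mathbb E[Z_i^2]\le\frac{2\Lambda_i}{q^2}\,\mathbb E\sum_{\text{swaps}}\big(|\partial_jF_i(\mathbf z)|+|\partial_kF_i(\mathbf z)|\big). \tag{5}$$

To bound this sum, start an auxiliary point at the lower corner of $\mathcal B$. Add $\frac2q\mathbf e_j$ whenever an element $j$ with $\partial_jF_i(\mathbf z)>0$ wins. This point stays in $\mathcal B$ and below the current $\mathbf u\le\mathbf z$. So each step raises $F_i$ by at least $\frac2q\partial_jF_i(\mathbf z)$. By (4),
$$\sum_{\text{winners }j}\big(\partial_jF_i(\mathbf z)\big)_+\le2qF_i(\mathbf y).$$
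In the same way, start at the upper corner and subtract $\frac2q\mathbf e_k$ whenever an element $k$ with negative derivative loses. This point stays above the current $\mathbf v\ge\mathbf z$, and so
$$\sum_{\text{losers }k}\big(-\partial_kF_i(\mathbf z)\big)_+\le2qF_i(\mathbf y).$$
Given the past, each element of a swap wins with probability $\frac12$ and loses with probability $\frac12$. The expected sum in (5) is therefore at most $8qF_i(\mathbf y)$. We obtain $\mathbb E[Z_i^2]\le16\kappa F_i(\mathbf y)^2/\sqrt q$, and
$$\mathbb E\Big[\max_i\frac{|Z_i|}{F_i(\mathbf y)}\Big]\le\Big(\sum_i\frac{\mathbb E[Z_i^2]}{F_i(\mathbf y)^2}\Big)^{1/2}\le\frac{4\sqrt{m\kappa}}{q^{1/4}} .$$
Adding the loss from deletions proves the lemma. □

These bounds are summable over $q=2,4,8,\dots$, so the total loss does not depend on $n$.

**Theorem 13.** *Let $\lambda=10^{-7}\epsilon^3/m^2$. Let $\mathbf y\le(1-\frac\epsilon2)\mathbf 1$ be a point of a matroid polytope, with $\mu_i=F_i(\mathbf y)>0$ and $f_i(j\mid\emptyset)\le\lambda\mu_i$ for all $i,j$. There is a polynomial-time algorithm that finds an independent set $S$ with $f_i(S)\ge(1-2\epsilon)\mu_i$ for all $i$.*

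*Proof.* By submodularity, $\partial_jF_i\le\lambda\mu_i$ everywhere. Write $\mathbf y$ as a convex combination of polynomially many independent sets. Round the coefficients down to multiples of $1/q$, and give the remaining weight to $\emptyset$. For a polynomially large power of two $q$, this lowers $\mathbf y$ by at most 1 in $\ell_1$-norm. Thus $F_i$ falls by at most $\lambda\mu_i$.

Apply Algorithm 2 with $\kappa=10^{-5}\epsilon^2/m$ until one set remains. Call a round *good* if the earlier losses sum to less than $\epsilon$. At the start of a good round, each $F_i$ is at least $(1-\lambda)(1-\epsilon)\mu_i\ge\mu_i/2$, so Lemma 12 applies.

Over $q=2,4,8,\dots$ we have $\sum q^{-1/2}<3$ and $\sum q^{-1/4}<6$. The expected total loss of the good rounds is therefore at most
$$\frac{12m\lambda}\kappa+24\sqrt{m\kappa}<\frac\epsilon5 .$$
By Markov's inequality, this total is below $\epsilon$ with probability at least $4/5$. In that case every round is good, and $f_i(S)\ge(1-\lambda)(1-\epsilon)\mu_i\ge(1-2\epsilon)\mu_i$. □

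#### 3.1.1 Implementation details

Only Steps 1 and 2 of Algorithm 2 evaluate the objectives. Lemma 5(b) gives $f_i(\emptyset)\le2\mu_i/\epsilon$, so $f_i\le(2/\epsilon+n)\mu_i$ on every set. Polynomially many samples therefore estimate all required quantities within $\kappa\mu_i/1000$, with high probability. In a good round this changes the effective threshold $\Lambda_i$ by less than one percent. The expected total loss stays below $\epsilon/4$, and the success probability stays above $2/3$.

### 3.2 Handling large marginal values

We guess a small subset $A$ of $O$. For some objectives, this makes the remaining marginal values small. For each of the others, we show that the target can be met in many disjoint ways by deleting elements of $A$. Call $D\subseteq A$ a *repair set* for $f_i$ if $f_i(S\setminus D)\ge1$ for every $S\supseteq A$.

**Lemma 14.** *Let $O\subseteq N$, and let $H,Q$ be positive integers. There are $A\subseteq O$ with $|A|\le m(Q+1)H$ and $J\subseteq\{1,\dots,m\}$ such that:*

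- *for $i\notin J$, every $j\in O\setminus A$ satisfies*
$$f_i(j\mid A)\le\frac{f_i(A)+1}H, \tag{6}$$
- *for $i\in J$, there are $Q$ pairwise disjoint repair sets for $f_i$.*

*Proof.* Start with $A=\emptyset$. While some objective $i$ violates (6) and has been served at most $Q$ times, *serve* it as follows. Repeat $H$ times, or until $A=O$: add to $A$ the element of $O\setminus A$ with the largest marginal value for $f_i$. At the end, let $J$ consist of the objectives served $Q+1$ times. The size bound and the first property are immediate.

Fix $i\in J$. Let $A'$ be the set just after one service of $i$, and let $A''$ be the set just before the next. The $H$ greedy gains leading to $A'$ are non-increasing and sum to at most $f_i(A')$. So every $j\in O\setminus A'$ has $f_i(j\mid A')\le f_i(A')/H$. Since (6) fails at $A''\supseteq A'$, it follows that
$$f_i(A')>f_i(A'')+1 .$$
Put $D=A''\setminus A'$. For every $S\supseteq A''$, submodularity gives
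$$f_i(S\setminus D)-f_i(S)\ge f_i(A')-f_i(A'')>1 .$$
Hence $D$ is a repair set. The $Q$ gaps between services of $i$ give disjoint sets $D$. □

**Lemma 15.** *Let $A,J$ be as in Lemma 14 with $Q\ge2m^2/\epsilon$, and let $S\supseteq A$. There is $D\subseteq A$ such that $f_i(S\setminus D)\ge1-\epsilon$ for all $i\in J$, and $f_i(S\setminus D)\ge(1-\epsilon)f_i(S)$ for all $i\notin J$.*

*Proof.* For each $i\in J$, independently choose one of its $Q$ repair sets $D_i$ uniformly at random. Let $D$ be the union of the chosen sets.

Fix an objective $i$. If $i\notin J$, let $T=S$. If $i\in J$, condition on $D_i$ and let $T=S\setminus D_i$, so that $f_i(T)\ge1$. In either case, each element belongs to $(S\setminus D)\triangle T$ with probability at most $m/Q$.

Suppose the event $f_i(S\setminus D)<(1-\epsilon)f_i(T)$ has probability $\pi>0$. Conditioned on this event, each element belongs to $(S\setminus D)\triangle T$ with probability at most $m/(Q\pi)$. Lemma 5(a) then gives $1-\epsilon>1-2m/(Q\pi)$. So $\pi<2m/(Q\epsilon)\le1/m$. By the union bound, some choice of $D$ works for all objectives. □

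*Proof of Theorems 1 and 2.* For Theorem 1 we use the free matroid and the map of Lemma 9. For Theorem 2 we use the map (3) with $\alpha=4/9$ or $\alpha=1/e$. Let $\alpha_i$ be the ratio with which the map linearizes $F_i$. We prove a bound of $\alpha_i-8\epsilon$, so we may discard objectives with $\alpha_i<6\epsilon$.

Take $\lambda$ from Theorem 13, and set $H=\lceil3/(\epsilon\lambda)\rceil$ and $Q=\lceil2m^2/\epsilon\rceil$. Enumerate all pairs $(A,J)$ with $A$ independent and
$$|A|\le m(Q+1)H=O(m^5/\epsilon^5).$$
Each pair gets the polynomial time budget of the procedure below. It suffices to analyze the pair given by Lemma 14.

Contract $A$. Keep only the elements that are not loops and that satisfy (6) for all $i\notin J$. These include $O\setminus A$. If no element remains, take $S=A=O$. Otherwise run Algorithm 1 on the resulting matroid polytope, with objectives $f_i'(T)=f_i(A\cup T)$ for $i\notin J$. It returns a point $\mathbf y\le(1-\frac\epsilon2)\mathbf 1$ of the polytope with
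$$F_i'(\mathbf y)\ge\alpha_i-5\epsilon\ge\epsilon .$$
Lemma 5(b) also gives $F_i'(\mathbf y)\ge\frac\epsilon2f_i(A)$. Hence, by (6),
$$f_i'(j\mid\emptyset)\le\frac{f_i(A)+1}H\le\frac{3F_i'(\mathbf y)}{\epsilon H}\le\lambda F_i'(\mathbf y).$$
Theorem 13 now yields an independent set $S\supseteq A$ with $f_i(S)\ge\alpha_i-7\epsilon$ for all $i\notin J$.

Finally, test $S\setminus D$ for every $D\subseteq A$. All these sets are independent. By Lemma 15, one of them has value at least $\alpha_i-8\epsilon$ for every objective. Replacing $\epsilon$ by $\epsilon/8$ completes the proof. □

**Remark.** The proof of Theorem 2 works for any map $\varphi(\mathbf x)\le\mathbf x$ that satisfies Definition 6. If the comparison of [1] meets that definition, it raises $4/9$ to $2\sqrt3-3$, and Theorem 4 makes this ratio tight. We have not verified this and do not claim it.

## 4 Lower bounds

We apply Vondrák's symmetry gap construction to several functions that share one hidden solution. Let a group $\mathcal G$ act on a finite set $X$. For $\mathbf z\in[0,1]^X$, let $\bar{\mathbf z}$ be the vector obtained by averaging $\mathbf z$ over each orbit.

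**Lemma 16 ([17, Section 3]).** *Let $f:2^X\to\mathbb R_+$ be submodular and $\mathcal G$-invariant, and let $\epsilon>0$. There are $\delta>0$ and $\hat F:[0,1]^X\to\mathbb R_+$ such that:*

- *$|\hat F-F|\le\epsilon$ everywhere, and $\hat F(\mathbf z)=\hat F(\bar{\mathbf z})$ whenever $\|\mathbf z-\bar{\mathbf z}\|\le\delta$;*
- *for every partition of a ground set into blocks $(N_a)_{a\in X}$ of equal size $r$, the function $S\mapsto\hat F\big((|S\cap N_a|/r)_{a\in X}\big)$ is submodular, and it is monotone if $f$ is.*

*Proof of Theorem 4.* Let $X=A\cup B\cup C$, where $A=\{a_1,\dots,a_k\}$, $B=\{b_1,\dots,b_k\}$, $C=\{c_1,c_2\}$ and $k=\lceil1/\epsilon\rceil$. The group permutes the pairs $(a_t,b_t)$ and, independently, the two elements of $C$. Consider the invariant submodular functions
$$f_1(S)=|\{t:a_t\in S,\ b_t\notin S\}|,\qquad f_2(S)=\mathbf 1[\,|S\cap C|=1\,],$$
$$f_3(S)=\frac{|S\cap B|}k\,\mathbf 1[C\not\subseteq S],\qquad f_4(S)=\mathbf 1[S\cap C\ne\emptyset],\qquad f_5(S)=\frac{|S\cap B|}k .$$
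The function $f_3$ is submodular because it is the product of non-negative submodular functions on disjoint sets, one increasing and one decreasing. The set $O=\{a_1,b_2,\dots,b_k,c_1\}$ has value at least $1-\epsilon$ for all five functions.

Consider a symmetric point with coordinates $\theta/k$ on $A$, $\beta$ on $B$ and $\rho$ on $C$. If $\theta\le1$, then
$$F_1\le1-\beta,\quad F_2=2\rho(1-\rho),\quad F_3=\beta(1-\rho^2),\quad F_4=2\rho-\rho^2,\quad F_5=\beta. \tag{7}$$
We show that no algorithm can do substantially better than such a point.

Let $N=\{1,\dots,r\}\times X$ for large $r$. Choose $\sigma_1,\dots,\sigma_r\in\mathcal G$ independently and uniformly, and put
$$N_a=\{(t,\sigma_t(a)):1\le t\le r\},\qquad \xi_a(S)=|S\cap N_a|/r .$$
The objectives are $\hat f_i(S)=\hat F_i(\xi(S))$, with $\hat F_i$ from Lemma 16. For the linear objective we take $\hat F_5=F_5$, which does not depend on $\sigma$. The set $\bigcup_{a\in O}N_a$ has value at least $1-2\epsilon$ for every objective, so we use $1-2\epsilon$ as the target. In parts 2 and 3 we impose the constraint $\sum_{j\in U}x_j\le r$ for $U=\{1,\dots,r\}\times A$. The same set satisfies it.

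For a fixed $S$, the vector $\xi(S)$ is an average of $r$ independent $0/1$ vectors. Its mean is $\overline{\xi(S)}$, which does not depend on $\sigma$. By Hoeffding's inequality, $\hat f_i(S)=\hat F_i(\overline{\xi(S)})$ except with probability $e^{-\Omega(r)}$.

Fix the algorithm's random bits and answer its queries with $\hat F_i(\overline{\xi(S)})$. The resulting output $\mathbf y$ is independent of $\sigma$. By a union bound over $2^{o(n)}$ queries, the true execution has the same output with probability $1-o(1)$.

Let $\mathbf z$ be the symmetric point given by the averages of $\mathbf y$ over the copies of $A$, $B$ and $C$. In parts 2 and 3, feasibility of $\mathbf y$ gives $\theta\le1$. Over the choice of both $\sigma$ and $R(\mathbf y)$, the vector $\xi(R(\mathbf y))$ is an average of $r$ independent $0/1$ vectors, and its mean is $\mathbf z$. Hence
$$\mathbb E\,\|\xi(R(\mathbf y))-\mathbf z\|=o(1).$$
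By Markov's inequality, with probability $1-o(1)$ over $\sigma$, the multilinear extension of each $\hat f_i$ at $\mathbf y$ is at most $F_i(\mathbf z)+\epsilon+o(1)$.

Let $r\to\infty$ and then $\epsilon\to0$. By compactness, any achievable ratios are bounded by the corresponding expressions in (7) at a single pair $(\beta,\rho)\in[0,1]^2$. It remains to choose the objectives.

1. Use $f_2$ and $f_4$. From $2\rho-\rho^2\ge2p-p^2$ we get $\rho\ge p\ge\frac12$. So $\alpha\le2\rho(1-\rho)\le2p(1-p)$.
2. Use $f_1$ and $f_5$. Then $\alpha+\gamma\le(1-\beta)+\beta=1$.
3. Use $f_1,f_2,f_3$, and suppose $\alpha>2\sqrt3-3$. The first objective forces $\beta<4-2\sqrt3$. The second forces $\rho>(\sqrt3-1)/2$, and hence $1-\rho^2<\sqrt3/2$. The third then gives
$$\alpha<(4-2\sqrt3)\cdot\frac{\sqrt3}2=2\sqrt3-3,$$
a contradiction. □
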